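# A randomized $(k/\varepsilon)^{O(k)}\,\mathrm{poly}$-time approximation scheme for min–max regret spanning tree with $k$ scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min–max regret spanning tree problem with $k$ discrete scenarios has a fully polynomial-time approximation scheme for every constant $k$, but the degree of the known schemes in the size of the graph grows with $k$. This paper removes that dependence. We give a randomized algorithm that computes a $(1+\varepsilon)$-approximate solution of an instance $I$ in time $(k/\varepsilon)^{O(k)}|I|^{O(1)}$, where both hidden constants are absolute. The algorithm accepts a separate regret bound for each scenario, and therefore also covers the min–max version. For fixed $\varepsilon$, it is polynomial for up to $O(\log|I|/\log\log|I|)$ scenarios. Under the randomized Exponential Time Hypothesis, the exponent $O(k)$ cannot be replaced by $o(k)$.

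*Keywords:* Min–max regret; Min–max; Approximation; fptas; Minimum spanning tree; Fixed-parameter algorithm

## 1. Introduction

The edge costs of a network are often unknown when a spanning tree has to be chosen. In the discrete scenario model, the input lists $k$ possible cost functions. The *regret* of a tree in a scenario is the amount by which its cost exceeds the minimum for that scenario. The min–max regret criterion asks for a tree whose largest regret is smallest, and the min–max criterion for a tree whose largest cost is smallest.

Both problems are NP-hard for two scenarios [10]. For unrestricted $k$, they have no constant-factor approximation under standard assumptions [8]. Aissi, Bazgan and Vanderpooten [1], building on Papadimitriou and Yannakakis [13], gave a fully polynomial-time approximation scheme (fptas) for every constant $k$, and later obtained faster schemes [2]. The running times of these schemes contain a factor $n^{\Omega(k)}$, where $n$ is the number of vertices. To our knowledge, this factor has not been avoided for the regret criterion.

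More is known for the min–max criterion, through the rounding of linear programs [4,6]. Taziki and Vakilian [16] also report recent work of Mittal, Makarychev and Hajiaghayi on fixed-parameter algorithms for min–max matroid bases. We have not seen that work, and we claim no priority for the min–max case. Min–max guarantees do not carry over to regrets, since an error of $\varepsilon$ times the cost of a tree may be far larger than its regret.

In this paper we give a scheme for min–max regret spanning tree whose degree in the input size does not depend on $k$, together with a conditional lower bound on its exponent. Table 1 compares the bounds. Unlike the schemes of [1,2], ours is randomized. Its hidden constants are large, so the gain is asymptotic and does not concern the smallest values of $k$.

**Table 1.** Time needed for a $(1+\varepsilon)$-approximation of min–max regret spanning tree

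| Source | Running time | Nature |
|---|---|---|
| [1] | $O\big(n^{k+4}\varepsilon^{-2k}(\log nc_{\max})^k\log\frac n\varepsilon\big)$ | deterministic |
| [2] | $(n/\varepsilon)^{O(k)}\,\mathrm{poly}$ | deterministic |
| Corollary 1 | $(k/\varepsilon)^{O(k)}\,\mathrm{poly}$ | randomized |
| Theorem 2 | not $(k/\varepsilon)^{o(k)}\,\mathrm{poly}$ | under randomized ETH |

We compute a short list of trees, one of which is only a few edge exchanges away from a near-optimal tree. We then search around each listed tree with the matrix-tree method used in [1,3]. Combining proximity with an algebraic search is the approach of Eisenbrand, Rohwedder and Węgrzycki [5] to exact matroid problems with small integer weights. Our rounding of low-dimensional faces follows [6], and our perturbation lemma is in the spirit of the isolation lemmas of [9,12]. The main new step is Lemma 10, which rests on the exchange property of Lemma 6.

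Section 2 collects definitions and classical facts. The scheme is presented in Section 3 and the lower bound in Section 4.

## 2. Preliminaries

### 2.1. Min–max, min–max regret versions

An instance $I$ consists of a connected multigraph $G=(V,E)$ with $m$ edges and of cost functions $c^1,\dots,c^k\in\mathbb N^E$. A *tree* always means a spanning tree, identified with its edge set and with its incidence vector. For $g\in\mathbb R^E$, let
$$g(T)=\sum_{e\in T}g_e,\qquad R(T,g)=g(T)-\min_{T'}g(T').$$
We write $R_s(T)=R(T,c^s)$ and $R_{\max}(T)=\max_sR_s(T)$. The symbols $c_e$, $c(T)$ and $R(T)$ denote vectors indexed by the scenarios. Min–Max Regret Spanning Tree minimizes $R_{\max}(T)$, and Min–Max Spanning Tree minimizes $\max_sc^s(T)$.

Let $D(T,F)=\operatorname{rank}(F)-|T\cap F|\ge0$, with rank taken in the graphic matroid. The greedy algorithm gives
$$R(T,g)=\int_{\mathbb R}D\big(T,\{e:g_e\le\theta\}\big)\,d\theta.\tag{1}$$

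### 2.2. Approximation

A *randomized $(1+\varepsilon)$-approximation algorithm* returns, with probability at least $1/2$, a solution whose value is at most $1+\varepsilon$ times the optimum. We take $0<\varepsilon\le1/2$. All constants hidden in $O(\cdot)$ are absolute.

The *randomized Exponential Time Hypothesis* (ETH) states that, for some $\delta>0$, no bounded-error algorithm solves 3SAT on $v$ variables in time $O(2^{\delta v})$.

### 2.3. Trees and matroids

The distance between two trees is $d(T,T')=|T\setminus T'|$. For $f\notin T$, let $T[f]$ be the path of $T$ joining the ends of $f$. A *swap* of $T$ is a pair $(e,f)$ with $e\in T[f]$, so that $T-e+f$ is a tree. Its *gain* for weights $w$ is $w_e-w_f$. Swaps of matroid bases are defined likewise. The *excess* of $T$ in a family $\mathcal F$ is $w(T)-\min_{\mathcal F}w$.

Ties are broken by a fixed infinitesimal perturbation that makes all weights, and all their differences, distinct. The resulting minimum tree or base is denoted by $\operatorname{opt}(w)$.

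Given a partition of $E$, the *count vector* of a tree lists its number of edges in each part. We use the following classical facts (see [15]).

- **(F1)** For bases $T,T'$ of a matroid, the sets $T\setminus T'$ and $T'\setminus T$ can be paired into swaps of $T$. The minimum-weight bases are the bases of a matroid.
- **(F2)** Changing one weight changes $\operatorname{opt}(w)$ by at most one swap. This swap inserts the edge if its weight decreased, and removes it if its weight increased.
- **(F3)** The edges of the tree polytope have directions $\mathbf 1_f-\mathbf 1_e$. Hence at most $2j$ coordinates are non-constant on a face of dimension $j$.
- **(F4)** The intersection of two matroid base polytopes is integral. Linear programs over it, with additional explicit constraints, are solvable in polynomial time.
- **(F5)** Two count vectors of trees at $\ell_1$-distance $2j$ are joined, through count vectors of trees, by $j$ transfers of one unit from one part to another.

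## 3. The approximation scheme

### 3.1. General results

#### 3.1.1. Cells and fibers

**Lemma 1.** *Let $g^1,\dots,g^j\in(L\mathbb Z)^E$ and $\Gamma_0(T)=\sum_iR(T,g^i)$. Partition $E$ into* cells, *the maximal sets on which all the $g^i$ are constant. There is a family $\mathcal M$ of trees with the following properties.*

*(a) $\mathcal M$ consists of all trees with a certain count vector, and it is the base family of a direct sum of matroids on the cells.*

*(b) From any tree $T$ one can compute in polynomial time a tree $T^\circ\in\mathcal M$ with $d(T,T^\circ)\le(j+1)\Gamma_0(T)/L$ and $\Gamma_0(T^\circ)\le\Gamma_0(T)$.*

**Proof.** Let $\mathcal M$ be the set of lexicographic minimizers of $(\sum_ig^i,g^1,\dots,g^j)$. These are the minimum trees for a weight function whose level sets are the cells, so (a) follows from the greedy algorithm.

By (F1), a base that is not optimal for weights in $L\mathbb Z$ has a swap of gain at least $L$. Thus at most $\Gamma_0(T)/L$ swaps lead from $T$ to a minimizer of $\sum_ig^i$. On all such minimizers, $\Gamma_0$ is at most $\Gamma_0(T)$, and hence so is each $R(\cdot,g^i)$. Minimizing $g^1,\dots,g^j$ in turn, within the successive matroids of optimal bases, takes at most $\Gamma_0(T)/L$ swaps each time. A member of $\mathcal M$ nearest to $T$ is found greedily. □

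Fix $h$ disjoint edge sets, called *classes*. The *fiber* of a tree $T$ is the set of trees that agree with $T$ outside the classes and have as many edges as $T$ in each class. Treating the other edges as singleton parts, a fiber is described by a count vector. The *distance* between two fibers is half the $\ell_1$-distance between their count vectors.

Let $\Sigma_k=\{\nu\in\mathbb R_+^k:\sum_s\nu_s=1\}$.

**Lemma 2.** *Let $\mathcal F$ be a fiber with at most $h$ classes. Let $g=(g^1,\dots,g^k)$, where each $g^s$ varies by at most $L$ within each class.*

*(a) Given $y\in\operatorname{conv}\mathcal F$ and weights $w$, one can compute in polynomial time $T\in\mathcal F$ with $w(T)\le w(y)$ and $g^s(T)\le g^s(y)+(h+k)L$ for all $s$.*

*(b) Let $A$ be a tree and $v\in\mathbb R^k$. Suppose that for each $\nu\in\Sigma_k$ some $T\in\mathcal F$ has $d(T,A)\le d$ and $\nu\cdot g(T)\le\nu\cdot v$. Then some $T\in\mathcal F$ has $d(T,A)\le d$ and $g^s(T)\le v_s+(h+k)L$ for all $s$.*

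**Proof.** (a) Let $y'$ be a vertex of $\{x\in\operatorname{conv}\mathcal F:g(x)=g(y)\}$ that minimizes $w$. By (F4), this set is obtained from a face of the tree polytope by adding at most $h+k$ equations. So the minimal face of the tree polytope containing $y'$ has dimension at most $h+k$. By (F3), $y'$ has at most $2(h+k)$ fractional coordinates.

Let $T$ minimize $w$ among the members of $\mathcal F$ that agree with the integral coordinates of $y'$. Then $w(T)\le w(y')\le w(y)$. The vector $T-y'$ sums to zero on each class, vanishes elsewhere, and has $\ell_1$-norm at most $2(h+k)$. The bound on $g^s(T)$ follows.

(b) By the minimax theorem, some convex combination $y$ of members of $\mathcal F$ within distance $d$ of $A$ satisfies $g(y)\le v$. Apply (a) with $w=\mathbf 1_{E\setminus A}$. □

**Lemma 3.** *Let $\mathcal F,\mathcal G$ be fibers for the same at most $h$ classes, at distance at most $j\ge1$. Let $d=j(h+1)$ and let $w$ be any weights.*

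*(a) Every minimizer in one fiber is within distance $d$ of a minimizer in the other.*

*(b) Every $A\in\mathcal G$ of excess at most $x>0$ is within distance $2d$ of a tree of excess at most $2x$ in $\mathcal F$.*

**Proof.** (a) By (F5), it suffices to treat fibers at distance 1. Perturb $w$ slightly so that the minimizers in both fibers are unique and the given one is retained.

The edge sets having one of the two count vectors are the bases of a matroid. By (F4), $\operatorname{conv}(\mathcal F\cup\mathcal G)$ is therefore the set of points of the tree polytope whose count vector lies between these two.

Add a constant to the weights of a part on which the counts differ, so that the two minimizers tie. They then span an edge of $\operatorname{conv}(\mathcal F\cup\mathcal G)$. Near its midpoint, this edge is cut out of a face of the tree polytope by at most $h$ equations. That face has dimension at most $h+1$, and (F3) concludes.

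(b) Let $\phi_{\mathcal F}(\kappa)=\min_{T\in\mathcal F}\{w(T)+\kappa\,d(T,A)\}$, and define $\phi_{\mathcal G}$ similarly. The slope of each function is the distance from $A$ to a minimizer. By (a), the two slopes differ by at most $d$. Hence
$$\phi_{\mathcal F}(\kappa)-\phi_{\mathcal F}(0)\le\phi_{\mathcal G}(\kappa)-\phi_{\mathcal G}(0)+\kappa d\le x+\kappa d.$$
A minimizer in $\mathcal F$ for $\kappa=x/d$ is the required tree. □

#### 3.1.2. Covering swaps by vertices

Let $T$ be a tree and $U\subseteq V$. Cut the smallest subtree of $T$ containing $U$ at the vertices of $U$ and at its branching vertices. This gives at most $2|U|$ paths, called *segments*.

We say that $U$ *covers* a swap $(e,f)$ of $T$ if $e$ lies in a segment entirely contained in $T[f]$. Enlarging $U$ preserves this property.

**Lemma 4.** *For any $g\in\mathbb R^E$ and $u>0$, some set of at most $8R(T,g)/u$ vertices covers all swaps of $T$ whose $g$-gain is at least $u$.*

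**Proof.** We first cover, for a given $F\subseteq E$, all swaps $(e,f)$ with $e\notin F$ and $f\in F$. Mark the components of $(V,T\cap F)$ that are not components of $(V,F)$. There are at most $2D(T,F)$ of them.

Contract $T\cap F$. In the resulting tree, the marked nodes define at most $4D(T,F)$ segments. For each of these, put in $U$ the outer ends in $G$ of its first and last edges.

In a swap $(e,f)$ as above, $f$ joins two marked nodes. So $T[f]$ contains the first and last edges of the contracted segment through $e$. It thus contains a path through $e$ with both ends in $U$, and the swap is covered.

By (1) and averaging, there is a shift $a$ such that the sets $F=\{e:g_e\le\theta\}$, for $\theta\in a+u\mathbb Z$, satisfy $\sum_FD(T,F)\le R(T,g)/u$. Every swap of gain at least $u$ has $e\notin F$ and $f\in F$ for one of these sets. Take the union of their covers. □

**Lemma 5.** *If $U$ covers all swaps of $T$ of $w$-gain at least $\kappa$, then $\operatorname{opt}(w+\kappa\mathbf 1_{E\setminus T})$ is within distance $2|U|$ of $T$.*

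**Proof.** For the new weights, every uncovered swap has negative gain. An edge of $T$ lying in no segment is therefore the lightest edge of its fundamental cut.

Now let $e$ lie in a segment whose heaviest edge is $e'\ne e$. Consider the component of $T-e-e'$ between $e$ and $e'$. If a non-tree edge $f$ leaves this component, then $T[f]$ contains exactly one of $e,e'$. That swap is uncovered, so $f$ is heavier than $e$. Thus $e$ is again the lightest edge of a cut.

The optimal tree consequently omits at most one edge of each segment, and no other edge of $T$. □

The next lemma bounds how often an improving swap of one tree is unavailable in a nearby tree.

**Lemma 6.** *Let $T,\hat T$ be trees and $\gamma\ge0$. Let $U$ contain the ends of all edges of $T\triangle\hat T$ and cover all swaps of $T$ of gain greater than $\gamma$. Let $X_1,\dots,X_b$ be disjoint subsets of $E\setminus(T\triangle\hat T)$ such that:*

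*(i) every swap of $\hat T$ with its edges in two different sets $X_i$ has gain less than $-\gamma$;*

*(ii) every $X_i$ contains a swap of $\hat T$ that has non-negative gain and is not a swap of $T$.*

*Then $b\le4|U|$.*

**Proof.** Let $(e,f)$ be as in (ii), so that $e\in\hat T[f]\setminus T[f]$. If $e$ were in no segment of $T$, one side of $T-e$ would avoid $U$, and $e$ would define the same cut in both trees. So $e$ lies in a segment $P$. Since each edge of $T\setminus\hat T$ is a segment by itself, $P\subseteq\hat T$.

Delete the edges of $P$ from $T$. The components containing the inner vertices of $P$ avoid $U$, so they are the same for $\hat T$. If both ends of $f$ were in such components, $T[f]$ and $\hat T[f]$ would agree on $P$. Hence at most one end is. It follows that $\hat T[f]\cap P$ is a non-empty prefix or suffix of $P$, and that $T[f]\cap P$ is its complement.

Suppose that two swaps $(e,f)$ and $(e',f')$, from different sets, give prefixes of the same segment, with $e'$ before $e$. Then $e'\in\hat T[f]$, so (i) and (ii) give
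$$w_e\ge w_f>w_{e'}+\gamma\ge w_{f'}+\gamma.$$
If $e\in\hat T[f']$, this contradicts (i). Otherwise $e\in T[f']$, while $T[f']$ does not contain all of $P$. Then $(e,f')$ is an uncovered swap of $T$ of gain greater than $\gamma$, again a contradiction.

Suffixes are symmetric. Each segment therefore accounts for at most two sets. □

#### 3.1.3. Random perturbation of the cells

Consider a matroid on at most $m$ elements, partitioned into cells, and a threshold $\Theta>0$. A cell is *special* for $w$ if it contains exactly one element of some swap of $\operatorname{opt}(w)$ of gain at least $-\Theta$. Otherwise it is *ordinary*.

For positive integers $q,N$, define a random vector $\xi\sim\Xi(q,N)$, indexed by the cells, through the following independent choices.

- Let $\theta_0=0$, and let $\theta_1,\dots,\theta_{2q}$ be uniform in $\{1,\dots,N\}$.
- Give each cell $X$ a label $i(X)$, equal to $0$ with probability $1/2$ and otherwise uniform in $\{1,\dots,2q\}$.
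- Let $\zeta_X$ be the difference of two independent geometric variables of parameter $1/(2N)$. Thus $\Pr(\zeta_X=j)$ is proportional to $(1-\frac1{2N})^{|j|}$.

Set $\xi_X=\zeta_X+\theta_{i(X)}$, and let $\ell=1+2\lceil\ln(200m)\rceil$. With probability at least $0.99$, no geometric variable exceeds $N(\ell-1)$, and then all $|\xi_X|\le N\ell$. Our algorithm abandons a draw as soon as a geometric variable exceeds this value.

**Lemma 7.** *Fix weights $w$, a count vector $n^0$ and a number $D$. Add $\Theta\xi_X$ to the weights in each cell $X$. The probability that the optimal base has its count vector within $\ell_1$-distance $D$ of $n^0$, and that at least $200q$ cells are special, is at most*
$$14\,\big(90(1+D/q)/N\big)^q.$$

**Proof.** Call this event $\mathcal A$. It depends only on $\xi$. Call two cells *partners* if they are joined by a swap of the optimal base of gain at least $-\Theta$. Let $\mathcal B$ be the event that $\mathcal A$ holds and that at least $q$ distinct non-zero labels occur on cells having a partner labelled $0$.

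Condition on $\theta$ and on a value of $\xi$ in $\mathcal A$. The labels remain independent. Their likelihoods differ by a factor at most $(1-\frac1{2N})^{-N}\le2$. So label $0$ has probability at least $1/4$, and every other label has probability at least $1/(8q)$.

Two-color a spanning forest of the partner graph on the special cells. One color class has at least $100q$ cells, each with a chosen partner in the other class. The fraction of these cells whose partner is labelled $0$ has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case, a given non-zero label misses all such cells with probability at most $e^{-100/64}<1/4$. By Markov's inequality, at most $q$ labels then miss with probability at least $1/2$. Hence $\Pr(\mathcal B)\ge\Pr(\mathcal A)/14$.

To bound $\Pr(\mathcal B)$, condition instead on the labels and on $\zeta$. Fix a set $J$ of $q$ non-zero labels, and condition on the $\theta_i$ with $i\notin J$. For $z\in\mathbb Z^J$, let $\psi(z)$ be the least weight of a base with $z_i$ elements of label $i$ for each $i\in J$, omitting the terms $\Theta\theta_i$ for $i\in J$.

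Suppose that $J$ witnesses $\mathcal B$ and that the optimal base has label counts $z$. Then, for each $i\in J$ and a suitable sign,
$$0\le\psi(z\pm\mathbf 1_i)-\psi(z)\pm\Theta\theta_i\le\Theta.$$
This leaves at most two values for $\theta_i$. There are at most $4^q$ sets $J$, $2^q$ sign patterns and $(2e(1+D/q))^q$ admissible vectors $z$. Therefore $\Pr(\mathcal B)\le(32e(1+D/q)/N)^q$. □

**Lemma 8.** *Let $X$ be an ordinary cell for $w^0$, with threshold $\Theta=10\gamma$. Consider weights $w$ with $\|w-w^0\|_\infty\le5\gamma$.*

*(a) The number $|\operatorname{opt}(w)\cap X|$ is constant. Changing $w$ inside $X$ changes $\operatorname{opt}(w)$ only inside $X$, and changing $w$ outside $X$ changes it only outside $X$.*

*(b) If $\|w-w^0\|_\infty\le2\gamma$, every swap of $\operatorname{opt}(w)$ with exactly one element in $X$ has gain less than $-2\gamma$.*

**Proof.** By (F2), lowering a weight inside $X$ or raising one outside $X$ cannot decrease the count in $X$. So this count lies between those of $\operatorname{opt}(w^0+\Theta\mathbf 1_X)$ and $\operatorname{opt}(w^0-\Theta\mathbf 1_X)$. Both bases equal $\operatorname{opt}(w^0)$, since $X$ is ordinary. The rest of (a) follows from (F2) by changing one weight at a time.

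If (b) failed, shifting all weights of $X$ by $3\gamma$ or by $-3\gamma$ would give a swap of positive gain. But the optimal count in $X$ is unchanged by this shift, so $\operatorname{opt}(w)$ remains optimal, a contradiction. □

#### 3.1.4. Searching near a tree

**Lemma 9.** *Suppose that all costs are rationals in $[0,3m]$. Let a tree $A$ and an integer $d\ge1$ be given, and suppose that some tree $T^\dagger$ has $d(T^\dagger,A)\le d$ and $R_{\max}(T^\dagger)\le2$. Then a tree $T$ with $R_{\max}(T)\le R_{\max}(T^\dagger)+\varepsilon$ can be found in time $(kd/\varepsilon)^{O(k)}|I|^{O(1)}$.*

**Proof.** Let $\delta=\varepsilon/(2d)$, $\hat c^s_e=\lfloor c^s_e/\delta\rfloor$ and $J=\lfloor3k/\delta\rfloor+1$. Give edge $e$ the monomial
$$x^{[e\notin A]}\;z^{\sum_s\hat c^s_e}\prod_sy_s^{\hat c^s_e}\quad\text{in}\quad\mathbb Z[x,z,y_1,\dots,y_k]/(y_1^J-1,\dots,y_k^J-1).$$
The matrix-tree theorem, with the division-free determinant algorithm of [11], counts the trees having each product monomial within the stated time. For each monomial that occurs, we obtain a tree by deleting edges as long as its coefficient stays positive. We return the best tree obtained.

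Let $T$ have the same monomial as $T^\dagger$, and put $v_s=\hat c^s(T)-\hat c^s(T^\dagger)$. Since $d(T,T^\dagger)\le2d$,
$$|\delta v_s-R_s(T)+R_s(T^\dagger)|\le\varepsilon.$$
Thus $v_s\ge-3/\delta$. Also $\sum_sv_s=0$, so $|v_s|<J$. As $J$ divides $v_s$, we get $v_s=0$, which proves the bound. □

### 3.2. Min–max regret spanning tree

We prove the result with a separate bound for each scenario. The bounds are counted in the input size.

**Theorem 1.** *There is a randomized algorithm that, given an instance with $k$ scenarios, positive rationals $b_1,\dots,b_k$ and $\varepsilon\in(0,1/2]$, runs in time $(k/\varepsilon)^{O(k)}|I|^{O(1)}$ and has the following guarantee. If some tree $T^*$ has $R_s(T^*)\le b_s$ for all $s$, then with probability at least $1/2$ it returns a tree $T$ with $R_s(T)\le(1+\varepsilon)b_s$ for all $s$.*

The proof occupies Sections 3.2.1–3.2.5. We first determine a good tree on all but few cells of a grid in cost space. We then settle the remaining cells that offer little choice. Finally, we treat the other cells with a finer grid.

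#### 3.2.1. Normalization and parameters

Divide $c^s$ by $b_s$, so that $R_{\max}(T^*)\le1$. In each scenario, shorten to 3 every larger gap between consecutive cost values, and translate the least value to 0. By (1), no regret increases, and a new regret below 3 equals the old one. Costs now lie in $[0,3m]$. After rescaling $\varepsilon$, it suffices to assume $\varepsilon\le1/20$ and to find a tree with $R_{\max}\le1+19\varepsilon$.

Let $Q=\lceil k\ell/\varepsilon\rceil$, and define
$$\tau=\frac\varepsilon k,\quad\sigma=\frac\tau{24k^2},\quad C=\frac{64k}\tau,\quad K=\frac{3k^2C}\varepsilon,\quad\beta=\frac\varepsilon{202K},\quad N=\Big\lceil180\Big(1+\frac{8kC}\beta\Big)\Big\rceil.$$
For an integer $q$ chosen below, let
$$L=\frac\beta q,\qquad\gamma=\frac{\sigma L}{10N\ell},\qquad\rho=\frac{100C^2L}\beta,$$
$$\Delta=\frac{\varepsilon\gamma}{8\rho},\qquad N_1=\Big\lceil\frac{16kC}\Delta\Big\rceil,\qquad\eta=\frac\gamma{kL(N_1+1)},\qquad\eta_0=\Big\lceil\frac{16kC}{\eta\Delta}\Big\rceil^{-1}.$$
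The last four parameters do not depend on $q$, and $\eta_0\le\Delta\le\varepsilon$. Let $\Lambda=(\eta_0\mathbb Z\cap[0,4])^k$. Taking for $q$ a sufficiently large fixed power of $Q$ ensures
$$2\rho\le\Delta,\qquad kL\le\varepsilon,\qquad kC\sqrt L\le\beta,\qquad8C^2\sqrt{\gamma/\varepsilon}\le\frac{\eta\Delta}{16k},\tag{2}$$
$$|\Lambda|\Big(14\cdot2^{-q}+e^{-\Delta^2/(32kC\sqrt L)}\Big)\le0.01.\tag{3}$$
All these numerical parameters and their inverses are at most $Q^{O(1)}$, and $|\Lambda|=Q^{O(k)}$.

**The grid.** For a shift $a\in[0,L)$, let
$$\bar c^s_e=L\lfloor(c^s_e+a)/L\rfloor,\qquad r^s_e=c^s_e+a-\bar c^s_e\in[0,L),$$
$$\Gamma(T)=\sum_s\big(R_s(T)+R(T,\bar c^s)\big).$$
By (1), the mean of $R(T,\bar c^s)$ over $a$ is $R_s(T)$. There are at most $km+1$ different roundings, and the algorithm tries them all. We follow one for which $\Gamma(T^*)\le2k$.

Apply Lemma 1 to $\bar c^1,\dots,\bar c^k$. This defines the cells, the family $\mathcal M$ and the map $T\mapsto T^\circ$. In passing from $T$ to $T^\circ$, the value of $\bar c^s$ increases by at most $\sum_tR(T,\bar c^t)$ and that of $r^s$ by at most $L\,d(T,T^\circ)$. Hence
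$$d(T,T^\circ)\le2k\,\Gamma(T)/L,\qquad R_s(T^\circ)\le3k\,\Gamma(T).\tag{4}$$
The *size* of a swap $(e,f)$ is $\|c_e-c_f\|_1+\|\bar c_e-\bar c_f\|_1$.

**The weights.** Draw $\xi\sim\Xi(q,N)$. Independently for each cell $X$, draw $\mu_X$ uniformly from $\{\eta,2\eta,\dots,N_1\eta\}^k$. For $e\in X$ and $\lambda\in[0,4]^k$, put
$$p_e=10\gamma\xi_X+\mu_X\cdot r_e,\qquad w^\lambda_e=\lambda\cdot c_e+\tau\sum_s(c^s_e+\bar c^s_e)+p_e.$$
On trees, $w^\lambda(T)$ differs by a constant from
$$W^\lambda(T)=\lambda\cdot R(T)+\tau\Gamma(T)+p(T).$$

The following properties hold whenever all $|\xi_X|\le N\ell$, for any vectors $\mu_X\in[0,(N_1+1)\eta]^k$.

- **(P1)** $|p(T)-p(T')|\le\frac\tau2(\Gamma(T)+\Gamma(T'))$.
- **(P2)** If $w^\lambda(T)\le w^\lambda(T')$ and $\Gamma(T')\le6k$, then $\Gamma(T)\le C$. In particular, $\Gamma(\operatorname{opt}(w^\lambda))\le C$.
- **(P3)** If $\Gamma(T)\le C$ and $x>0$, some set of at most $2C^2/x$ vertices covers all swaps of $T$ that have size greater than $x$ and non-negative $w^\lambda$-gain.

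For (P1), note that $0\le\mu_X\cdot r_e\le\gamma$, $\|\mu_X\|_\infty\le\sigma$ and $|p_e|\le2\sigma L$. By (4), $|p(T)-p(T^\circ)|\le8k\sigma\Gamma(T)$. For $T_1,T_2\in\mathcal M$, taking in each cell the trace that is cheaper for $c^s$ gives a tree. Therefore
$$\sum_X|c^s(T_1\cap X)-c^s(T_2\cap X)|\le R_s(T_1)+R_s(T_2).$$
Members of $\mathcal M$ have equal counts, so (4) gives $|p(T^\circ)-p(T'^\circ)|\le3k^2\sigma(\Gamma(T)+\Gamma(T'))$. Since $11k^2\sigma\le\tau/2$, (P1) follows.

For (P2), property (P1) gives $\frac\tau2\Gamma(T)\le(4+\frac32\tau)\,6k\le25k$.

For (P3), apply Lemma 4 to the $2k$ functions $c^s,\bar c^s$ with $u=\tau x/(16k)$. This uses at most $8C/u=2C^2/x$ vertices. Consider an uncovered swap $(e,f)$, of size $z$. We have $|p_e-p_f|\le\tau z/2$: within a cell the difference is at most $\sigma z$, and between cells it is at most $4\sigma L\le4\sigma z$. None of the $2k$ functions gains $u$ or more, so
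$$w^\lambda_f-w^\lambda_e\ge-4ku+\tau(z-4ku)-\tau z/2\ge\tau(z-x)/2.$$
If $z>x$, the gain is negative, as required.

#### 3.2.2. Fixing all but few cells

**Lemma 10.** *With probability at least $0.98$, there are $\lambda\in\Lambda$ and a tree $T$ such that, with $A=\operatorname{opt}(w^\lambda)$:*

- *$R_{\max}(T)\le1+3\varepsilon$, $\Gamma(T)\le C$ and $\Gamma(A)\le C$;*
- *$T$ agrees with $A$ outside at most $\varepsilon/(KL)$ cells.*

**Proof.** *Step 1: the random events.* We restrict attention to the event that all $|\xi_X|\le N\ell$. Fix $\lambda\in\Lambda$, and let $w^0$ be $w^\lambda$ with every $\mu_X$ replaced by 0. Special and ordinary cells refer to $w^0$ and the threshold $10\gamma$.

By (P2) and (4), the count vectors of $\operatorname{opt}(w^0)$ and $T^*$ are within $\ell_1$-distance $8kC/L$. By Lemma 7, fewer than $200q$ cells are special, except with probability $14\cdot2^{-q}$.

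Now fix $\xi$. By Lemma 8(a), the trace of $\operatorname{opt}(w^\lambda)$ on an ordinary cell $X$ is a function $S_X(\mu_X)$ of $\mu_X$ alone. Let $v_{X,s}$ be the difference between the largest and smallest values of $c^s(S_X(\mu))$ over $\mu\in[0,(N_1+1)\eta]^k$, and let $v_X=\sum_sv_{X,s}$. The extreme values can be attained in all ordinary cells simultaneously. So (P2) gives $\sum_Xv_{X,s}\le C$, and $\sum_Xv_X\le kC$.

Call an ordinary cell *active* if $v_X\le\sqrt L$. By (2), at most $kC/\sqrt L\le q$ ordinary cells are inactive. For an active cell, put
$$S^\pm_{X,s}=S_X(\mu_X\pm\eta\mathbf 1_s),\qquad Y_X=\sum_s\big(c^s(S^-_{X,s})-c^s(S^+_{X,s})\big).$$
The value $c^s(S_X(\mu))$ is non-increasing in $\mu_s$. Hence $0\le Y_X\le v_X$, and telescoping gives $\mathbb E\,Y_X\le2v_X/N_1$.

The $Y_X$ are independent, their total mean is at most $\Delta/8$, and $\sum_{X\text{ active}}v_X^2\le kC\sqrt L$. By Hoeffding's inequality,
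$$\sum_{X\text{ active}}Y_X\le\Delta/4\tag{5}$$
fails with probability at most $e^{-\Delta^2/(32kC\sqrt L)}$.

By (3), with probability at least $0.98$, all these events hold for every $\lambda\in\Lambda$. We assume this from now on.

*Step 2: the choice of $\lambda$.* Let $B$ minimize, over all trees,
$$\frac1\varepsilon\sum_s\big((R_s(T)-1)^+\big)^2+\tau\Gamma(T)+p(T).$$
Comparison with $T^*$, using (P1), gives
$$\frac1\varepsilon\sum_s\big((R_s(B)-1)^+\big)^2+\frac\tau2\Gamma(B)\le3\varepsilon.$$
So $R_{\max}(B)\le1+2\varepsilon$ and $\Gamma(B)\le6k$. Also $\lambda^*_s=2(R_s(B)-1)^+/\varepsilon$ lies in $[0,4]$.

Round $\lambda^*$ upward to $\lambda\in\Lambda$. Write $w^*=w^{\lambda^*}$, $w=w^\lambda$ and $A=\operatorname{opt}(w)$. We use the minimality of $B$ and the inequality $((x+y)^+)^2\le(x^+)^2+2x^+y+y^2$. For every tree $T$, with $z=\|c(T)-c(B)\|_1$, they give
$$w^*(B)-w^*(T)\le z^2/\varepsilon,\qquad w(B)-w(T)\le z^2/\varepsilon+\eta_0z.\tag{6}$$

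*Step 3: a nearly optimal tree close to $B$.* Let $\hat B=\operatorname{opt}(w+\gamma\mathbf 1_{E\setminus B})$. By (6), a swap of $B$ of size at most $\rho$ has $w$-gain at most $2\rho\Delta/\varepsilon<\gamma$. Property (P3) and Lemma 5 give
$$d(B,\hat B)\le4C^2/\rho.\tag{7}$$

Let $\phi(\kappa)=\min_T\{W^{\lambda^*}(T)+\kappa\,d(T,B)\}$. By (6), a swap of $B$ of size less than $\sqrt{\varepsilon\kappa}$ has $w^*$-gain less than $\kappa$. So (P3) and Lemma 5 bound the slope of $\phi$ at $\kappa$ by $4C^2/\sqrt{\varepsilon\kappa}$. Integrating,
$$\phi(\gamma)-\phi(0)\le8C^2\sqrt{\gamma/\varepsilon}.$$

A tree attaining $\phi(\gamma)$ has $\Gamma\le C$ by (P2), and $W^{\lambda^*}\le W^\lambda\le W^{\lambda^*}+\eta_0\Gamma$. Hence $W^\lambda(\hat B)\le\phi(\gamma)+\eta_0C$ and $W^\lambda(A)\ge\phi(0)$. By (2),
$$w(\hat B)-w(A)\le\eta\Delta/(8k).\tag{8}$$

*Step 4: moving two trees together.* In an active cell $X$, decrease the surcharge on $X\setminus B$ from $\gamma$ to 0. By Lemma 8(a), the trace of the optimum passes from $\hat B\cap X$ to $A\cap X$ through a sequence of swaps inside $X$, and this sequence does not depend on the surcharges of other cells. Each swap replaces an edge of $B$ by a surcharged edge, so its $w$-gain is non-negative.

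Start from $(T,\hat T)=(B,\hat B)$ and perform the following moves as long as possible.

- *Joint move:* if the next swap of an active cell is also a swap of $T$, apply it to both $T$ and $\hat T$.
- *Single move:* if $T$ has a swap of size at most $\rho$ and of $w$-gain greater than $\gamma$, apply it to $T$ only.

We first bound the change in $c(\hat T)$. For an active cell, let $E_X=w(\hat T\cap X)-w(A\cap X)$. By Lemma 8(a), the $E_X$ are non-negative, and their sum is at most $w(\hat T)-w(A)\le w(\hat B)-w(A)$.

Compare $\hat T\cap X$ with $S^\pm_{X,s}$ for the weights $w\pm\eta r^s$, and use $w(S^\pm_{X,s})\ge w(A\cap X)$. All these traces have the same cardinality, so
$$c^s(S^+_{X,s})-E_X/\eta\ \le\ c^s(\hat T\cap X)\ \le\ c^s(S^-_{X,s})+E_X/\eta.$$
This holds in particular for the initial tree $\hat B$. Summing over cells and scenarios, (5) and (8) give $\|c(\hat T)-c(\hat B)\|_1\le\Delta/2$ at all times.

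After $j\ge1$ single moves, we therefore have
$$\|c(T)-c(B)\|_1\le\Delta/2+j\rho,\qquad w(B)-w(T)>j\gamma.$$
Suppose that $j$ reaches $\lfloor\Delta/(2\rho)\rfloor\ge\Delta/(4\rho)$. The second inequality gives $w(B)-w(T)>2\Delta^2/\varepsilon$, whereas the first and (6) give $w(B)-w(T)\le2\Delta^2/\varepsilon$. So this value of $j$ is never reached.

The process thus stops, with $\|c(T)-c(B)\|_1\le\Delta$. Consequently $R_{\max}(T)\le1+3\varepsilon$, and $\Gamma(T)\le C$ by (P2). Joint moves do not change $T\triangle\hat T$, so (7) gives $d(T,\hat T)\le5C^2/\rho$.

*Step 5: counting the remaining cells.* At most $10C^2/\rho$ cells meet $T\triangle\hat T$. Since no single move is possible, (P3) gives at most $2C^2/\rho$ vertices covering all swaps of $T$ of gain greater than $\gamma$. Adding the ends of the edges of $T\triangle\hat T$ gives a set $U$ with $|U|\le22C^2/\rho$.

Consider the active cells that avoid $T\triangle\hat T$ and whose sequences are unfinished. They satisfy condition (ii) of Lemma 6, since no joint move is possible. They satisfy condition (i) by Lemma 8(b), since $\hat T$ is optimal for $w$ plus surcharges in $[0,\gamma]$. So there are at most $88C^2/\rho$ such cells.

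On all other active cells avoiding $T\triangle\hat T$, the trees $T$, $\hat T$ and $A$ agree. Since $100C^2/\rho=q$, the number of exceptional cells is at most $200q+q+q=\varepsilon/(KL)$. □

#### 3.2.3. Fixing the light cells

For each $\lambda\in\Lambda$, the algorithm computes $A=\operatorname{opt}(w^\lambda)$, the tree $A^\circ\in\mathcal M$, and the numbers
$$m_X=\sum_s\Big(c^s(A^\circ\cap X)-\min_{T'\in\mathcal M}c^s(T'\cap X)\Big).$$
A cell is *heavy* if $m_X>KL$, and *light* otherwise. We follow the value of $\lambda$ given by Lemma 10. By Lemma 1(a) and (4),
$$\sum_Xm_X\le\sum_sR_s(A^\circ)\le3k^2C.$$
So there are at most $h=\lfloor\varepsilon/L\rfloor$ heavy cells.

**Lemma 11.** *There is a tree $T_1$ with $R_{\max}(T_1)\le1+7\varepsilon$ and $\Gamma(T_1)\le Q^{O(1)}$ such that, with the heavy cells as classes, the fibers of $T_1$ and $A^\circ$ are at distance $Q^{O(1)}$.*

**Proof.** Let $T$ be the tree of Lemma 10, and let $Z$ be the set of light cells on which it differs from $A$. Let $A_1\in\mathcal M$ agree with $A^\circ$ on $Z$ and with $T^\circ$ elsewhere.

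Take the cells of $Z$ as classes. By (4), the fibers of $T$ and $T^\circ$ are at distance at most $2kC/L$. The second fiber contains $A_1$ and is contained in $\mathcal M$. For $\nu\in\Sigma_k$, the excess of $A_1$ in it for the weights $\nu\cdot c$ is at most $\sum_{X\in Z}m_X\le\varepsilon$.

By Lemma 3(b), the fiber of $T$ contains a tree within distance $Q^{O(1)}$ of $A_1$ whose weight is at most $\nu\cdot c(T)+2\varepsilon$. By Lemma 2(b), it contains a tree $T_1$ within the same distance such that, for all $s$,
$$c^s(T_1)\le c^s(T)+2\varepsilon+(|Z|+k)L\le c^s(T)+4\varepsilon.$$

The tree $T_1$ has the same cell counts as $T$. This bounds $\Gamma(T_1)$ and, by (4), the difference between the counts of $T_1$ and $A^\circ$ on the heavy cells.

On $Z$, we have $A_1=A^\circ$. On the other light cells, $A_1=T^\circ$ and $T=A$, so (4) shows that $A_1$ and $A^\circ$ differ there in $Q^{O(1)}$ edges. Hence $T_1$ and $A^\circ$ differ in $Q^{O(1)}$ edges of the light cells. □

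#### 3.2.4. Fixing the heavy cells

**Lemma 12.** *From $A^\circ$ and the heavy cells, one can compute in time $Q^{O(k)}|I|^{O(1)}$ a random list of trees with the following property. If a tree $T_1$ as in Lemma 11 exists, then with probability at least $0.98$ some listed tree is within distance $Q^{O(1)}$ of a tree with $R_{\max}\le1+18\varepsilon$.*

**Proof.** Let $\mathcal F$ and $\mathcal G$ be the fibers of $T_1$ and $A^\circ$, with the heavy cells as classes. The algorithm knows only $\mathcal G$, which is the base family of a matroid by Lemma 1(a). Let $d_1=Q^{O(1)}$ be the bound of Lemma 3 for these fibers. Put
$$h'=h+400k,\qquad d_2=d_1(h'+1).$$

*Step 1: a finer grid.* Choose $L'=Q^{-O(1)}$ such that $L/L'$ is an integer and
$$(d_1+2d_2+h'+k)L'\le\varepsilon.\tag{9}$$
Define rounded costs $\tilde c^s$ and remainders $\tilde r^s\in[0,L')$ as before, with step $L'$ and a new shift. The *fine cells* are the cells of Lemma 1 for the $2k$ functions $\bar c^s,\tilde c^s$. Let
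$$\Gamma'(T)=\Gamma(T)+\sum_sR(T,\tilde c^s).$$
The algorithm tries all roundings. By averaging, one of them has $\Gamma'(T_1),\Gamma'(A^\circ)\le C_1$, where $1\le C_1=Q^{O(1)}$ is a known bound. We follow that rounding.

For an integer $N_2$ chosen below, put
$$\tau'=\frac\varepsilon{C_1},\qquad C_2=\frac{6C_1}{\tau'},\qquad\Theta=\frac{\tau'L'}{12kN_2\ell},\qquad\alpha=\frac\Theta{C_2}.$$
Draw a fresh $\xi\sim\Xi(2k,N_2)$ on the fine cells, and let $p'_e=\Theta\xi_X$ for $e\in X$. For $\lambda\in[0,1]^k$, let $u^\lambda$ be the edge weights whose value on trees is, up to a constant,
$$\lambda\cdot R(T)+\tau'\Gamma'(T)+p'(T).$$

Assume that all $|\xi_X|\le N_2\ell$. Since $p'$ is constant on fine cells, Lemma 1 gives
$$|p'(T)-p'(T')|\le\tfrac{\tau'}2\big(\Gamma'(T)+\Gamma'(T')\big).\tag{10}$$
Comparison with $T_1$ or $A^\circ$ shows that every tree of $u^\lambda$-excess at most 1 in $\mathcal F$ or in $\mathcal G$ has $\Gamma'\le C_2$. By Lemma 1, its fine count vector is within $\ell_1$-distance $D=12kC_2/L'$ of that of $A^\circ$.

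Let $\Lambda'$ be the grid of step $1/\lceil C_2/(\varepsilon\alpha)\rceil$ in $[0,1]^k$. It has $(N_2Q^{O(1)})^k$ points. Apply Lemma 7 to the matroid $\mathcal G$, with threshold $\Theta$. For each grid point, the probability of having $400k$ or more special fine cells is at most $14(Q^{O(1)}/N_2)^{2k}$.

Take for $N_2$ a sufficiently large fixed power of $Q$. Then, with probability at least $0.98$, the bound on $\xi$ holds and every $\lambda\in\Lambda'$ has fewer than $400k$ special fine cells.

*Step 2: the list.* For each $\lambda\in\Lambda'$ with fewer than $400k$ special fine cells, take as new classes the special fine cells and the remainder of each heavy cell. There are at most $h'$ classes. Enumerate:

- the fibers $\mathcal G'\subseteq\mathcal G$ whose counts on the special fine cells are within $D$ of those of $A^\circ$;
- the vectors $z\in\tilde r(A^\circ)+\varepsilon\mathbb Z^k$ with $\|z-\tilde r(A^\circ)\|_\infty\le2C_2+1$.

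Minimize $u^\lambda$ over $\{y\in\operatorname{conv}\mathcal G':\tilde r(y)\le z\}$. If this program is feasible, round its solution by Lemma 2(a), with $g=\tilde r$ and $w=u^\lambda$, and list the resulting tree. There are $Q^{O(k)}$ choices of $(\lambda,\mathcal G',z)$.

*Step 3: the right choice.* Let $y$ minimize $R_{\max}+\tau'\Gamma'+p'$ over $\operatorname{conv}\mathcal F$, where each regret is extended affinely. By (10), $R_{\max}(y)\le R_{\max}(T_1)+\frac32\varepsilon$. By linear programming duality, $y$ minimizes $u^{\lambda^*}$ over $\operatorname{conv}\mathcal F$ for some $\lambda^*\in\Sigma_k$.

Since $(h+k)L\le2\varepsilon$, Lemma 2(a) gives a minimizer $B\in\mathcal F$ of $u^{\lambda^*}$ with $R_{\max}(B)\le1+11\varepsilon$. Lemma 3(a) gives a minimizer $A^*\in\mathcal G$ of $u^{\lambda^*}$ with $d(B,A^*)\le d_1$.

Round $\lambda^*$ upward to $\lambda\in\Lambda'$, and write $u=u^\lambda$. Regrets are non-negative and $\Gamma'(B),\Gamma'(A^*)\le C_2$. So $B$ and $A^*$ have $u$-excess at most $\varepsilon\alpha$ in $\mathcal F$ and $\mathcal G$, respectively.

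Let $\mathcal F'$ and $\mathcal G'$ be the fibers of $B$ and $A^*$ for the new classes. Choose $z$ with $0\le z_s-\tilde r^s(A^*)\le\varepsilon$ for all $s$. This choice is enumerated. The corresponding listed tree $A'\in\mathcal G'$ satisfies
$$u(A')\le u(A^*),\qquad\tilde r^s(A')\le\tilde r^s(A^*)+\varepsilon+(h'+k)L'.\tag{11}$$

*Step 4: a good tree near $A'$.* By (F1), every member of $\mathcal G$ of $u$-excess at most $\Theta$ has the same counts as the optimum on the ordinary fine cells. So a member of $\mathcal G'$ either has the same fine counts as $A'$, and hence the same vector $\tilde c$, or has $u$-excess greater than $\Theta$ in $\mathcal G$.

Fix $\nu\in\Sigma_k$. On any tree, $\alpha\,\nu\cdot\tilde c$ is at most $\alpha C_2=\Theta$ below its value on $A'$. It follows that $A'$ has excess at most $\varepsilon\alpha$ in $\mathcal G'$ for the weights $u+\alpha\,\nu\cdot\tilde c$.

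The fibers $\mathcal F'$ and $\mathcal G'$ are at distance at most $d_1$. Lemma 3(b) gives $B'\in\mathcal F'$ with $d(B',A')\le2d_2$ and
$$u(B')+\alpha\,\nu\cdot\tilde c(B')\le u(B)+\alpha\,\nu\cdot\tilde c(B)+2\varepsilon\alpha.$$
As $u(B')\ge u(B)-\varepsilon\alpha$, we obtain $\nu\cdot\tilde c(B')\le\nu\cdot\tilde c(B)+3\varepsilon$.

For the remainders, pass from $B'$ to $A'$, then to $A^*$, then to $B$. By (9) and (11),
$$\tilde r^s(B')\le\tilde r^s(B)+\varepsilon+(2d_2+h'+k+d_1)L'\le\tilde r^s(B)+2\varepsilon.$$
Thus $\nu\cdot c(B')\le\nu\cdot c(B)+5\varepsilon$.

Such a tree $B'\in\mathcal F$ exists for every $\nu\in\Sigma_k$. Lemma 2(b), applied to $\mathcal F$, gives a tree within distance $2d_2$ of $A'$ whose maximum regret is at most
$$R_{\max}(B)+5\varepsilon+(h+k)L\le1+18\varepsilon.\qquad\square$$

#### 3.2.5. The complete algorithm

**Proof of Theorem 1.** For each rounding of step $L$, draw the weights of Section 3.2.1. For each $\lambda\in\Lambda$, compute $A^\circ$ and the heavy cells, build the list of Lemma 12, and run the search of Lemma 9 around each listed tree with $d=2d_2$. Return the best tree found.

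By Lemmas 9–12, this tree has $R_{\max}\le1+19\varepsilon$ with probability at least $0.96$. The running time is $Q^{O(k)}|I|^{O(1)}$. For every positive integer $j$ we have $\ell^j\le j^je^\ell$, and $e^\ell=O(m^2)$. Taking $j=O(k)$ gives
$$Q^{O(k)}|I|^{O(1)}=(k/\varepsilon)^{O(k)}|I|^{O(1)}.\qquad\square$$

**Corollary 1.** Min–Max Regret Spanning Tree *and* Min–Max Spanning Tree, *with $k$ scenarios, have randomized $(1+\varepsilon)$-approximation algorithms running in time $(k/\varepsilon)^{O(k)}|I|^{O(1)}$. For fixed $\varepsilon$, this time is polynomial when $k=O(\log|I|/\log\log|I|)$.*

**Proof.** To test an integer value $b$, apply Theorem 1 with $b_s=b$ for the regret criterion, and with $b_s=b-\min_Tc^s(T)$ for the min–max criterion. Reject $b$ if some $b_s$ is negative. Replace a zero bound by $1/3$, which forces regret zero because costs are integers.

Accept $b$ if a tree of value at most $(1+\varepsilon)b$ is found. With polynomially many repetitions, any value at least the optimum is accepted except with exponentially small probability. Binary search then ends with an accepted value that is at most the optimum. □

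## 4. Lower bound on the running time

We now show that the exponent in Corollary 1 has the right order. The argument is the usual encoding of several equations as the digits of one number. We reduce from the following problem.

Positive 1-in-3 SAT

**Input:** $M$ clauses, each consisting of three unnegated variables.

**Question:** Is there an assignment making exactly one variable of each clause true?

By the sparsification lemma [7] and the standard linear-size reduction from 3SAT (see [14]), randomized ETH excludes time $O(2^{\delta_0M})$ for this problem, for some $\delta_0>0$.

**Theorem 2.** *Under randomized ETH, there is $\delta>0$ such that neither* Min–Max Regret Spanning Tree *nor* Min–Max Spanning Tree *has a randomized $(1+\varepsilon)$-approximation algorithm running in time $(k/\varepsilon)^{\delta k}|I|^{O(1)}$ for all $k$ and $\varepsilon$.*

**Proof.** Let $b=\lceil\log_2M\rceil$. Repeating a clause if necessary, split the clauses into $\lceil M/b\rceil$ blocks of $b$ clauses, numbered $0,\dots,b-1$ within each block. Let $a_{ji}$ be the sum of $4^l$ over the clauses $l$ of block $j$ that contain variable $i$. Put $t=(4^b-1)/3$.

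Base-4 addition produces no carry here. So an assignment $x$ satisfies block $j$ exactly when $\sum_ia_{ji}x_i=t$. Also $\sum_ia_{ji}=3t$.

Take a path with one pair of parallel edges, *true* and *false*, for each variable. Its trees correspond to the assignments. Each block $j$ gives two scenarios:

- in the first, the true edge of variable $i$ costs $2a_{ji}$ and its false edge costs 0;
- in the second, its true edge costs 0 and its false edge costs $a_{ji}$.

Every scenario has optimum 0, so costs and regrets coincide. The two costs of $x$ for block $j$ are $2\sum_ia_{ji}x_i$ and $3t-\sum_ia_{ji}x_i$. Both are at most $2t$ exactly when the block is satisfied. The optimum is therefore $2t$ for a positive instance, and at least $2t+1$ otherwise.

Precision $\varepsilon=4^{-b}$ distinguishes these cases. Since $k=2\lceil M/b\rceil$, we have $(k/\varepsilon)^{\delta k}=2^{O(\delta M)}$, which contradicts the hypothesis for small enough $\delta$. □

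Theorem 2 uses values of $\varepsilon$ that tend to zero. It leaves open whether the base $k/\varepsilon$ can be reduced to $1/\varepsilon$. We also do not know whether Theorem 1 can be derandomized.
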